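# The Minimax Rate of Approximate Bayesian Computation without Summary Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summary-free Approximate Bayesian Computation (ABC) ranks parameter proposals by a discrepancy between observed and fake data, such as a Wasserstein distance or a classifier-based Kullback–Leibler (KL) estimator. We determine the best concentration rate that any discrepancy can deliver on a given simulation budget. With $n$ observations, $N$ fake data sets of size $m\ge n$, and parametric models with $s$-smooth densities on $[0,1]^d$, the minimax rate is
$$
n^{-1/2}+(nm\log N)^{-s/(4s+d)} .
$$
This holds from polynomial up to stretched-exponential $N$, with no upper limit on $N$ when $s\ge d/2$. The lower bound covers every discrepancy, kernel and tolerance. It comes from one-parameter models in which the exact posterior concentrates while ABC, on average, returns the prior. The upper bound is attained by exponential weighting with an online classifier, and it is faster than the nonparametric rate for estimating a discriminator. Under the usual choice $m=n$, matching the rate of the exact posterior takes a number of simulations exponential in a power of $n$, whereas larger fake data sets achieve it at polynomial cost. We also find the exact rate for Gaussian models with one parameter and high-dimensional observations.

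## 1 Introduction

Let $X=(X_1,\dots,X_n)$ be independent draws from a density $p_0=p_{\theta_0}$ in a model $\{p_\theta:\theta\in\Theta\}$ with prior $\Pi$. When $p_\theta$ is available only through a simulator, the posterior
$$
\Pi(d\theta\mid X)\propto \prod_{i=1}^np_\theta(X_i)\,\Pi(d\theta)
$$
cannot be evaluated. ABC replaces it with a reference table of $N$ prior draws, each paired with $m$ fake observations, and favors the draws whose fake data resemble $X$.

Resemblance was originally measured through summary statistics tailored to the model. A large literature now uses general-purpose discrepancies instead. These include the maximum mean discrepancy (Park et al., 2016), nearest-neighbor KL estimators (Jiang et al., 2018), classification accuracy (Gutmann et al., 2018) and the Wasserstein distance (Bernton et al., 2019). The hope is to retain the information in the full sample without knowing which of its features matter.

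Our starting point is Wang, Kaji and Ročková (2022), henceforth WKR. They estimate the KL divergence with a classifier and use the estimate in an accept/reject step or in an exponential weight. If the classifier converges at rate $\delta_n$ and $\kappa$ is the prior mass exponent, their accept/reject bound on $K(p_0,p_\theta)$ is at best of order $\delta_n^{1/(\kappa+1)}$. They leave open what happens at tolerances below $\delta_n$, and they explore the choice of classifier and of $m/n$ numerically. Behind these issues lies one question: how much accuracy must be given up in exchange for not choosing summaries?

Existing theory gives guarantees for particular methods. Legramanti et al. (2025) bound the concentration of ABC with integral probability semimetrics through Rademacher complexity. Frazier (2020) studies the efficiency of minimum-distance ABC in a fixed model. Nguyen (2026) shows that ABC can reach classical nonparametric rates under sufficient budgets, and notes that this gives no computational lower bound. The cost of a *given* vector of summaries is studied by Barber et al. (2015) and Li and Fearnhead (2018). None of these results excludes a better discrepancy.

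The closest lower bound is due to Gerber and Polyanskiy (2024), building on Ingster (1987). Deciding which of two $s$-smooth simulators at distance $\epsilon$ produced $X$, from $m$ draws of each, requires $nm\gtrsim\epsilon^{-(4s+d)/s}$. Applied to a whole reference table, this bound has $mN$ in place of $m$. It therefore gives nothing beyond $n^{-1/2}$ once $N$ is a sufficiently large power of $n$.

We show that, for summary-free ABC, a table of $mN$ fake observations is worth only $m\log N$ of them. The lower bound rests on a coupling that moves the entire model slightly, to a position independent of the data, by an amount that selection from $N$ proposals cannot detect. The matching upper bound uses a classifier whose exponential weight has an explicit, correctly centered expectation.

Section 2 defines the class of procedures and presents our algorithm. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

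*Notation.* We write $Pf=\int f\,dP$, $K$ for the KL divergence, $\|\cdot\|_2$ for the $L^2([0,1]^d)$ norm and $|\cdot|$ for the Euclidean norm. For $s>0$ and $r=\lceil s\rceil$, the norm $\|f\|_{C^s}$ is the maximum of the sup-norms of the derivatives of order at most $r-1$ and the $(s-r+1)$-Hölder constants of those of order $r-1$. The falling factorial is $(c)_M=c(c-1)\cdots(c-M+1)$. Throughout, $m\ge n\ge3$ and $N\ge3$.

## 2 ABC with a Finite Reference Table

### 2.1 Summary-Free Procedures

For $i=1,\dots,N$, independently draw $\theta_i\sim\Pi$, a fake sample $\tilde X^{(i)}\sim P_{\theta_i}^{\otimes m}$ and a uniform variable $U_i$.

**Definition 1.** A *summary-free procedure* consists of a measurable discrepancy $\mathcal D(X,\tilde X,U)\in[-\infty,\infty]$ and a number $\ell=\ell(X)\in\{1,\dots,N\}$. It retains the $\ell$ proposals with the smallest values of $\mathcal D(X,\tilde X^{(i)},U_i)$, breaking ties at random. Its output $\hat\theta$ is drawn uniformly from the retained proposals.

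Both $\mathcal D$ and $\ell$ may depend on $n$, $m$, $N$ and the class of models under consideration. They may not depend on the particular simulator, and $\mathcal D$ does not see $\theta_i$. There is no limit on computation, so evaluating $\mathcal D$ may involve training any classifier on the two samples.

The definition includes all weighting schemes. Given a possibly randomized weight $w\ge0$, take $\ell=1$ and $\mathcal D=\xi/w$, where $\xi$ is an independent standard exponential variable. Then $\hat\theta=\theta_i$ with probability $w_i/\sum_{j}w_j$, and $\hat\theta$ is a random proposal if all weights vanish. Thus $P(\hat\theta\in B)$ is the expected mass of $B$ under the weighted ABC sample. The choices $w=\mathbb 1\{\hat K\le\epsilon\}$ and $w=\exp(-n\hat K)$ give the two algorithms of WKR.

### 2.2 ABC with an Online Classifier

Partition $[0,1]^d$ into $k$ congruent cubes $I_1,\dots,I_k$, and put
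$$
n_1=\lfloor n/2\rfloor,\qquad R=\lfloor m/n\rfloor,\qquad \nu=Rn_1\in[m/6,\,m/2].
$$
Let $A_j$ count the points among $X_1,\dots,X_{n_1}$ that fall in $I_j$. We read the fake points one at a time. If $M_j^{(i)}$ of the first $i-1$ fall in $I_j$, the current discriminator $\hat D_i$ has real-to-fake odds
$$
\frac{\hat D_i(x)}{1-\hat D_i(x)}=\Big(1+\frac{RA_j-M_j^{(i)}}{L}\Big)_+,\qquad x\in I_j .
$$
This is a linearized histogram classifier with an integer pseudo-count $L\ge1$ in each cell. Each fake point is scored before it is used for training. After $m'$ points, with cell counts $M_j$, the weight is
$$
w^\circ=\exp\Big\{-\sum_{i=1}^{m'}\log\frac{1-\hat D_i(\tilde X_i)}{\hat D_i(\tilde X_i)}\Big\}
=\prod_{j=1}^k\frac{(L+RA_j)_{M_j}}{L^{M_j}}. \tag{1}
$$
The sum in the exponent is $m'$ times an online version of the reversed KL estimator of WKR.

> **Algorithm 1: Online KL-ABC with Exponential Weighting**
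>
> Given $k$ and $L$, repeat $N$ times:
> 1. Draw $\theta\sim\Pi$ and $\tilde X\sim P_\theta^{\otimes m}$.
> 2. Draw $m'\sim\mathrm{Poisson}(\nu)$.
> 3. Give $\theta$ the weight (1) if $m'\le m$, and weight zero otherwise.

Apart from the truncation in step 3, the expected weight is exactly
$$
a(\theta)=e^{-\nu}\prod_{j=1}^k\Big(1+\frac{\nu P_\theta(I_j)}{L}\Big)^{L+RA_j}. \tag{2}
$$
The expectation of $\log a(\theta)$ is maximized at $\theta_0$, so the centering bias that WKR discuss for exponential kernels does not arise. Increasing $L$ flattens $a$ and makes the weights less variable. Poisson sample sizes are a known device for unbiased likelihood estimation (Glasser, 1962; Chang et al., 2025). Here they allow the likelihood to be tempered without bias.

## 3 Minimax Analysis of the ABC Posterior

### 3.1 Optimal Concentration Rate

Fix $s>0$, $d\ge1$, $\Lambda>1$, $\kappa\ge1$ and $\Gamma\ge2$. We measure error by $\rho(\theta)=\|p_\theta-p_0\|_2$.

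**Assumption 1 (Smoothness).** Each $p_\theta$ is a density on $[0,1]^d$ with $1/2\le p_\theta\le2$ and $\|p_\theta\|_{C^s}\le\Lambda$.

Under this assumption $K(p_0,p_\theta)\asymp\rho(\theta)^2$, and $\rho$ is equivalent to the Hellinger distance.

**Assumption 2 (Prior Mass).** For all $\epsilon>0$ and $t\ge1$, we have $\Pi(\rho\le t\epsilon)\le\Gamma t^\kappa\,\Pi(\rho\le\epsilon)$.

This is a prior ratio condition of the type used by Ghosal et al. (2000). It holds, for a suitable $\Gamma$, when $\Theta$ is a $\kappa$-dimensional box, $\rho(\theta)\asymp|\theta-\theta_0|$, and the prior density is bounded above and away from zero.

Let $\mathcal M$ be the class of triples (model, prior, $\theta_0$) satisfying both assumptions, and define
$$
\epsilon_*=\max\big\{n^{-1/2},\ (nm\log N)^{-s/(4s+d)}\big\}.
$$

**Theorem 1 (Minimax Rate).** *Suppose that $N\ge n^\kappa$ and*
$$
\log N\le(nm)^{2s/(2s+d)}\qquad\text{or}\qquad m\ge n^{d/(2s)}. \tag{3}
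$$
*For every $\eta\in(0,1)$ there are positive constants $c,C,n_0$, depending only on $\eta,s,d,\Lambda,\kappa,\Gamma$, such that the following hold for $n\ge n_0$.*

*(i) For every summary-free procedure there is a one-parameter model in $\mathcal M$ in which*
$$
P\{\rho(\hat\theta)\le c\,\epsilon_*\}\le\eta .
$$

*(ii) Algorithm 1, with suitable $k\asymp\epsilon_*^{-d/s}$ and $L\asymp m^2\epsilon_*^2/k$, satisfies*
$$
\sup_{\mathcal M}P\{\rho(\hat\theta)>C\epsilon_*\}\le\eta .
$$

The proof is in Appendices A.3 and A.4. Condition (3) is automatic when $s\ge d/2$, and it always allows $N$ up to $\exp(n^{4s/(2s+d)})$. The requirement $N\ge n^\kappa$ ensures that many proposals land within $n^{-1/2}$ of the truth.

**Remark 1 (Classifier Error).** Let $\delta_n=n^{-s/(2s+d)}$, the usual rate for estimating an $s$-smooth discriminator. Already for $m=n$, Theorem 1 gives $K(p_0,p_{\hat\theta})=O_P(n^{-4s/(4s+d)})=o_P(\delta_n^2)$. The estimation error of the classifier is therefore not the barrier for ABC.

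The next result gives the price of the parametric rate.

**Corollary 2.** *Fix $C>0$. If a summary-free procedure satisfies $\sup_{\mathcal M}P\{\rho(\hat\theta)>Cn^{-1/2}\}\le1/2$ and $n$ is large, then*
$$
\log N\gtrsim\min\{n,\ n^{1+d/(2s)}/m\}.
$$
*In particular, $m=O(n)$ forces $N\ge\exp(cn^{\min\{1,d/(2s)\}})$. On the other hand, Algorithm 1 attains the rate $n^{-1/2}$ with $m=\lceil n^{1+d/(2s)}\rceil$ and $N=\lceil n^\kappa\rceil$.*

### 3.2 Lower Bound for All Discrepancies

A heuristic explains the rate. Consider $k$ directions of perturbation. The data locate $p_0$ only up to a sphere of radius about $\sqrt{k/n}$, and a discrepancy that does not know the model has no reason to prefer one point of this sphere to another. A generic model is nearly tangent to the sphere, so a step of length $\epsilon$ along the model leaves the sphere by only $\epsilon^2\sqrt{n/k}$. Selection among $N$ samples of size $m$ resolves displacements of order $(m\log N)^{-1/2}$. Equating the two gives $nm\epsilon^4\log N\asymp k$, and smoothness permits $k\asymp\epsilon^{-d/s}$.

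The following lemma makes the statement about selection precise.

**Lemma 3 (Stability of Selection).** *Let $Q$ and $Q'$ be equivalent laws for one row of the reference table, and let $\theta$ and the discrepancy be fixed measurable functions of the row. Put $\mathcal L=dQ'/dQ$ and $t=\tau^{-1}\log N$, where $0<\tau\le1$. Suppose that*
$$
Q\mathcal L^{t}\le N\qquad\text{and}\qquad Q\mathcal L^{-t}\le N. \tag{4}
$$

*(i) For every $\ell$, the laws of $\hat\theta$ under $Q^{\otimes N}$ and $Q'^{\otimes N}$ are within $30\tau$ in total variation.*

*(ii) If $0\le w\le1$ and $Qw\ge1/N$, the same bound holds between the probability measures proportional to $w\,dQ$ and $w\,dQ'$.*

The proof is in Appendix A.1. Stability of the best of several runs is also studied in differential privacy (Liu and Talwar, 2019; Papernot and Steinke, 2022). Those results randomize the number of runs, whereas we need a total variation bound for fixed $N$.

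We now construct the least favorable models. Fix a smooth complex-valued function $\psi$, compactly supported in $(0,1)^d$, with
$$
|\psi|\le1,\qquad \int\psi=\int\psi^2=0,\qquad \int|\psi|^2=2\gamma^2>0 .
$$
For example, its real and imaginary parts can be disjointly supported translates of a mean-zero bump. Let $k=J^d$, and let $\psi_j$ be $\psi$ transported to the cube $I_j$ with unchanged height. For $0<\epsilon\le1/2$ and phases $\phi\in[0,2\pi)^k$, define the *circle model*
$$
p_{\theta,\phi}=1+\epsilon\sum_{j=1}^k\operatorname{Re}\big(e^{\mathrm i(\theta+\phi_j)}\psi_j\big),\qquad\theta\in[-\pi,\pi), \tag{5}
$$
with the uniform prior and $\theta_0=0$. The phases belong to the simulator, and $\theta$ is the only parameter. We have $\rho(\theta)=\gamma\epsilon|e^{\mathrm i\theta}-1|$, so
$$
(2/\pi)\gamma\epsilon|\theta|\le\rho(\theta)\le\gamma\epsilon|\theta|. \tag{6}
$$
Assumption 2 follows from (6). Since $\|p_{\theta,\phi}-1\|_{C^s}\lesssim\epsilon J^s$, the model belongs to $\mathcal M$ whenever $\epsilon J^s\le c_\psi$, for a small constant $c_\psi$.

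For an acceptance probability $w(X,\tilde X)\in[0,1]$, write $a(\theta)=E[w\mid X,\theta]$ and $\bar a=\int a\,d\Pi$. The ideal ABC posterior is $\Pi^w(d\theta\mid X)=a(\theta)\Pi(d\theta)/\bar a$. We set it equal to $\Pi$ if $\bar a=0$.

**Theorem 4 (ABC Returns the Prior).** *For every $\eta\in(0,1)$ there is $c_0>0$, depending only on $\eta$, with the following property. Suppose that $n\epsilon^2\le c_0$, or that*
$$
\epsilon^2\log N\le c_0\qquad\text{and}\qquad nm\epsilon^4\log N\le c_0k. \tag{7}
$$
*Let $\phi$ in (5) be uniformly distributed. Then for every Borel set $B$, every summary-free procedure and every $w$ with values in $[0,1]$,*
$$
|P(\hat\theta\in B)-\Pi(B)|\le\eta,\qquad 
E\big[\Pi^w(B\mid X)\,\mathbb 1\{\bar a\ge1/N\}\big]\le\Pi(B)+\eta .
$$

The proof is in Appendix A.2.

**Remark 2 (The Exact Posterior).** These models are statistically easy. For fixed $\phi$, the densities (5) lie in a two-dimensional affine space, where the projection estimator has squared $L^2$ risk at most $3/n$. A posterior draw has twice the minimal Bayes risk. By rotational symmetry, its risk averaged over $\phi$ does not depend on $\theta_0$. An exact posterior draw therefore satisfies $E\rho^2\le6/n$ under the same average as in Theorem 4.

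**Remark 3 (Other Samplers).** The second bound concerns the target of ABC, so it also applies to MCMC and sequential samplers with that target. A concentrated target requires $\bar a<1/N$, and a better proposal distribution helps little. Indeed, $|\partial_\theta\log p_{\theta,\phi}|\le1$ gives $a(\theta')\ge e^{-m|\theta-\theta'|}a(\theta)$, and integrating around the circle gives $\sup_\theta a(\theta)\le4m\bar a$.

### 3.3 Gaussian Models with High-Dimensional Observations

The circle models are small and curved, but the loss does not depend on these features. Consider
$$
P_\theta=\mathcal N(\mu+\theta v,\ I_d),\qquad\theta\in[-1,1], \tag{8}
$$
with the uniform prior, where $\mu\in\mathbb R^d$ and the unit vector $v$ belong to the simulator. The Fisher information is one, and the exact posterior has width $n^{-1/2}$ for every $d$. Put
$$
\epsilon_G=\min\Big\{1,\ \max\Big\{n^{-1/2},\ \Big(\frac{d}{nm\log N}\Big)^{1/4}\Big\}\Big\}.
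$$
With the linear discriminant classifier for identity covariance, the KL estimator of WKR equals $\hat K=|\bar X-\bar Y|^2/2$. Here $\bar X$ and $\bar Y$ are the real and fake sample means.

**Theorem 5.** *For every $\eta\in(0,1)$ there are positive $c,C,n_0$, depending only on $\eta$, such that the following hold for all $d\ge1$ and $N\ge n\ge n_0$.*

*(i) For every summary-free procedure there are $\mu,v,\theta_0$ with $P(|\hat\theta-\theta_0|\le c\,\epsilon_G)\le\eta$.*

*(ii) The weights $\exp(-\lambda\hat K)$, with a suitable $\lambda\asymp\epsilon_G^{-2}$, give $P(|\hat\theta-\theta_0|>C\epsilon_G)\le\eta$ for all $\mu,v,\theta_0$.*

The proof is in Appendix A.5. When $m=n$, summary-free ABC can thus match the width of the exact posterior uniformly over (8) only if $d\lesssim\log N$. More generally, the optimal rate is obtained by replacing the multiplier $n$ in the exponential kernel with one of order $\min\{n,\sqrt{nm\log N/d}\}$.

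## 4 Discussion

The two simulation sizes of ABC play very different roles: squaring $N$ changes $\epsilon_*$ only as much as doubling $m$. Once the table contains enough proposals near the truth, our results favor spending any further budget on larger fake data sets.

The lower bounds arise because each fake data set is compared with the observations separately. They do not apply to regression adjustment, summaries learned in a pilot run, or neural posterior estimators, all of which share information across rows of the table. They concern the concentration of the ABC posterior, and its mean may be more accurate than a typical draw. They are also worst-case statements whose least favorable models vary with $n$, so they are compatible with parametric rates in a fixed model.

Two questions remain. Algorithm 1 is tuned with knowledge of $s$, and we have not studied adaptation. Also, when $s<d/2$ and both conditions in (3) fail, Theorem 4 still gives a lower bound of order $\max\{n^{-1/2},(\log N)^{-1/2}\}$, but we have not determined the exact rate.

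## References

Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* 30.

Barber, S., Voss, J. and Webster, M. (2015). The rate of convergence for approximate Bayesian computation. *Electron. J. Stat.* 9.

Bernton, E., Jacob, P. E., Gerber, M. and Robert, C. P. (2019). Approximate Bayesian computation with the Wasserstein distance. *J. R. Stat. Soc. B* 81.

Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* 47.

Chang, C., Farmer, B., Fowlie, A. and Kvellestad, A. (2025). Bring the noise: exact inference from noisy simulations in collider physics. arXiv:2502.08157.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Frazier, D. T. (2020). Robust and efficient approximate Bayesian computation: a minimum distance approach. arXiv:2006.14126.

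Gerber, P. R. and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. *IEEE Trans. Inform. Theory* 70.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Glasser, G. J. (1962). Minimum variance unbiased estimators for Poisson probabilities. *Technometrics* 4.

Gutmann, M. U., Dutta, R., Kaski, S. and Corander, J. (2018). Likelihood-free inference via classification. *Stat. Comput.* 28.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31.

Jiang, B., Wu, T.-Y. and Wong, W. H. (2018). Approximate Bayesian computation with Kullback–Leibler divergence as data discrepancy. *AISTATS*.

Kontoyiannis, I., Harremoës, P. and Johnson, O. (2005). Entropy and the law of small numbers. *IEEE Trans. Inform. Theory* 51.

Legramanti, S., Durante, D. and Alquier, P. (2025). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. *Ann. Statist.* 53.

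Li, W. and Fearnhead, P. (2018). On the asymptotic efficiency of approximate Bayesian computation estimators. *Biometrika* 105.

Liu, J. and Talwar, K. (2019). Private selection from private candidates. *STOC*.

Nguyen, H. D. (2026). On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648.

Papernot, N. and Steinke, T. (2022). Hyperparameter tuning with Rényi differential privacy. *ICLR*.

Park, M., Jitkrittum, W. and Sejdinovic, D. (2016). K2-ABC: approximate Bayesian computation with kernel embeddings. *AISTATS*.

Wang, Y., Kaji, T. and Ročková, V. (2022). Approximate Bayesian computation via classification. *J. Mach. Learn. Res.* 23.

## Appendix A. Proofs

### A.1 Proof of Lemma 3

Put $q=\log N>1$. By convexity,
$$
|\mathcal L-1|\le e^{|\log\mathcal L|}-1\le\tau e^{|\log\mathcal L|/\tau}.
$$
Hence (4) gives $Q|\mathcal L-1|^q\le2N\tau^q$, and so $\Delta:=\|\mathcal L-1\|_{L^q(Q)}\le2e\tau$. For $0\le f\le1$, Hölder's inequality gives
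$$
Q\big(f|\mathcal L-1|\big)\le\Delta\,(Qf)^{1-1/q}. \tag{9}
$$
The total variation distance in (ii) is at most $Q(w|\mathcal L-1|)/Qw\le\Delta N^{1/q}=e\Delta$. This proves (ii).

For (i), add an independent uniform variable $V$ to each row and order the rows lexicographically by $(\mathcal D,V)$. Let $F$ be the distribution function of $\mathcal D$ under $Q$, and set
$$
G=F(\mathcal D-)+V\{F(\mathcal D)-F(\mathcal D-)\}.
$$
Then $G$ is nondecreasing in this order and is uniform under $Q$. Define $G'$ from $Q'$ in the same way. The sets $S_u=\{G\le u\}$ and $S'_u=\{G'\le u\}$ are initial segments of one total order, so one contains the other.

Let $T$ be the $\ell$-th smallest of $N-1$ independent uniform variables, with $T=1$ if $\ell=N$. Then $ET=\ell/N$. A row is retained exactly when fewer than $\ell$ other rows precede it. The two output laws are therefore
$$
P(\hat\theta\in B)=\frac N\ell\,E\,Q(\{\theta\in B\}\cap S_T),\qquad
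P'(\hat\theta\in B)=\frac N\ell\,E\,Q'(\{\theta\in B\}\cap S'_T).
$$
By nestedness, $Q'(S'_u\setminus S_u)=(u-Q'(S_u))_+$. Since $Q(S_u)=u$, two applications of (9) give
$$
\begin{aligned}
Q'(\{\theta\in B\}\cap S'_u)&\le Q'(\{\theta\in B\}\cap S_u)+(u-Q'(S_u))_+\\
&\le Q(\{\theta\in B\}\cap S_u)+2\Delta u^{1-1/q}.
\end{aligned}
$$
Jensen's inequality now yields, for every $B$,
$$
P'(\hat\theta\in B)-P(\hat\theta\in B)\le2\Delta(N/\ell)^{1/q}\le4e^2\tau\le30\tau.\qquad\blacksquare
$$

### A.2 Proof of Theorem 4

Put $\tau=\eta/31$, $q=\log N$ and $t=q/\tau$. We take $c_0\le\tau^2$. Let $Q_\phi$ be the law of a row $(\theta,\tilde X,U)$ when the simulator has phases $\phi$.

*Step 1: reduction to a coupling.* Suppose we can construct $\phi'$, jointly with $(\phi,X)$, such that

- $\phi'$ is uniform and independent of $X$;
- with probability at least $1-\tau$, the pair $(Q,Q')=(Q_\phi,Q_{\phi'})$ satisfies (4).

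Run the procedure on $X$ with the simulator $\phi'$. For any $\alpha$, add $\alpha$ to every proposal and subtract $\alpha$ from every $\phi'_j$, modulo $2\pi$. This preserves their joint law given $X$ and leaves every density $p_{\theta_i,\phi'}$ unchanged. The law of the output is therefore rotation invariant, so it equals $\Pi$. The same argument gives $E\,\Pi^w_{\phi'}(B\mid X)=\Pi(B)$.

Applying Lemma 3 conditionally on $(X,\phi,\phi')$ proves both assertions, with error $30\tau+\tau=\eta$. It remains to construct $\phi'$.

*Step 2: small signal.* Suppose $n\epsilon^2\le\tau^2$. The mutual information between $\phi$ and $X$ is at most $n\,EK(p_{0,\phi},1)\le n\epsilon^2$. By Pinsker's inequality, the conditional law of $\phi$ given $X$ is within $\tau$ of the uniform law in expected total variation. A maximal coupling given $X$ produces a conditionally uniform $\phi'$ with $P(\phi'\ne\phi)\le\tau$, as required.

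From now on, $n\epsilon^2>\tau^2$ and (7) holds. Since $m\epsilon^2>\tau^2\ge c_0$, we have
$$
n\epsilon^2\le k,\qquad q\le m. \tag{10}
$$

*Step 3: moving the phases.* Let $n_j$ be the number of observations in $I_j$, and put
$$
Z_j=\sum_{i=1}^n\psi_j(X_i),\qquad Y_j=2|Z_j|+\epsilon n_j .
$$
The $\psi_j$ have disjoint supports, so the phases are independent given $X$. Up to a constant, the conditional log-density of $\phi_j$ at $\varphi$ is
$$
\sum_{i=1}^n\log\big\{1+\epsilon\operatorname{Re}(e^{\mathrm i\varphi}\psi_j(X_i))\big\}.
$$
Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, this function has oscillation at most $\epsilon Y_j$. The conditional density is thus at least $e^{-\epsilon Y_j}$ times the uniform density. Its distribution function $F_j$ consequently satisfies $|F_j(\varphi)-\varphi/(2\pi)|\le\epsilon Y_j$.

Set $\phi'_j=2\pi F_j(\phi_j)$. Given $X$, these variables are independent and uniform, so $\phi'$ is independent of $X$. Moreover $|\phi_j'-\phi_j|\le2\pi\epsilon Y_j$. Hence, for all $\theta$ simultaneously,
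$$
|p_{\theta,\phi'}-p_{\theta,\phi}|\le2\pi\epsilon^2Y_j\quad\text{on }I_j. \tag{11}
$$

*Step 4: moments of the likelihood ratio.* Let $\Psi(y)=\cosh y-1$, so that $e^y\le1+y+2\Psi(y)$ for all real $y$. Write $p=p_{\theta,\phi}$, $p'=p_{\theta,\phi'}$ and $\lambda=8\pi t\epsilon^2$. Both densities are at least $1/2$ and give mass $1/k$ to every cube. For $0\le b\le2t$, (11) gives
$$
\int p\,(p'/p)^b\le\int p\,e^{b(p'-p)/p}\le1+\frac2k\sum_{j}\Psi(\lambda Y_j).
$$
The same holds with $p$ and $p'$ exchanged, and $\int p\,(p'/p)^{-t}=\int p'\,(p/p')^{t+1}$. Taking $m$-th powers and integrating over $\theta$, we obtain
$$
Q\mathcal L^{\pm t}\le e^W,\qquad W=\frac{2m}{k}\sum_j\Psi(\lambda Y_j).
$$
Thus (4) holds on the event $\{W\le q\}$.

*Step 5: bounding $W$.* By (7) and (10),
$$
\lambda\le\frac{8\pi c_0}{\tau},\qquad
\frac{\lambda^2n}{k}\le\frac{64\pi^2c_0}{\tau^2}\,\frac qm\le\frac{64\pi^2c_0}{\tau^2}. \tag{12}
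$$
Take $c_0$ small enough that $6\lambda\le1$ and $54\lambda^2n/k\le1$. Since $\Psi$ is even and convex,
$$
3\Psi(\lambda Y_j)\le\Psi(6\lambda\operatorname{Re}Z_j)+\Psi(6\lambda\operatorname{Im}Z_j)+\Psi(3\lambda\epsilon n_j).
$$
Each argument on the right has the form $\sum_ig(X_i)$ with $|g|\le6\lambda\mathbb 1_{I_j}$. Conditionally on $\phi$, we have $P_0g^2\le36\lambda^2/k$ and, using $\int\psi_j=0$, also $|P_0g|\le6\lambda\epsilon/k$. The inequalities $e^y\le1+y+y^2$ for $|y|\le1$ and $\cosh y\le e^{y^2/2}$ give
$$
E\Big[\cosh\sum_ig(X_i)\,\Big|\,\phi\Big]\le e^{nP_0g^2}\cosh(nP_0g)
\le\exp\Big\{\frac{36\lambda^2n}{k}+\frac{18\lambda^2n^2\epsilon^2}{k^2}\Big\}.
$$
By (10), the exponent is at most $54\lambda^2n/k$. Hence $E\Psi(\lambda Y_j)\le108\lambda^2n/k$, and (12) gives
$$
EW\le216\cdot64\pi^2c_0\,q/\tau^2 .
$$
For sufficiently small $c_0$, this is at most $\tau q$. Markov's inequality gives $P(W>q)\le\tau$, which completes the coupling. $\blacksquare$

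### A.3 Proofs of Theorem 1(i) and Corollary 2

Condition (3) is equivalent to $\epsilon_*\ge(nm)^{-s/(2s+d)}$. Together with the definition of $\epsilon_*$, this gives
$$
\epsilon_*^{-2}\le n,\qquad\epsilon_*^{-2-d/s}\le nm,\qquad\epsilon_*^{-4-d/s}\le nm\log N. \tag{13}
$$

Take $J=\lceil\epsilon_*^{-1/s}\rceil$ and $\epsilon=c_1\epsilon_*$ in (5). Since $\epsilon J^s\le2^sc_1$, the circle models belong to $\mathcal M$ for small $c_1$. If $\epsilon_*=n^{-1/2}$, then $n\epsilon^2=c_1^2$. Otherwise the last relation in (13) is an equality, and the middle one gives $\log N\le\epsilon_*^{-2}$. In that case
$$
\epsilon^2\log N\le c_1^2,\qquad nm\epsilon^4\log N=c_1^4\epsilon_*^{-d/s}\le c_1^4k .
$$
For small $c_1$, Theorem 4 therefore applies with $\eta/2$ in place of $\eta$. By (6), the set $B=\{\rho\le\gamma\eta\epsilon\}$ has prior mass at most $\eta/2$, and it does not depend on $\phi$. So $P(\hat\theta\in B)\le\eta$ on average over $\phi$, and hence for some $\phi$. This proves Theorem 1(i).

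For the corollary, take $\epsilon=2C/(\gamma\sqrt n)$ and $J=\lfloor(c_\psi/\epsilon)^{1/s}\rfloor$, so that $k\asymp n^{d/(2s)}$. The set $\{\rho\le Cn^{-1/2}\}$ has prior mass at most $1/4$. If (7) held with the constant $c_0$ for $\eta=1/8$, then in some circle model $\hat\theta$ would fall in this set with probability at most $3/8$. This contradicts the hypothesis, so
$$
\log N>c_0\min\{\epsilon^{-2},\ k/(nm\epsilon^4)\},
$$
which is the stated bound. The last assertion of the corollary follows from Theorem 1(ii). $\blacksquare$

### A.4 Proof of Theorem 1(ii)

We first pass from expected weights to a finite table. The truncation at a level set by relative entropy follows the idea of Chatterjee and Diaconis (2018). The tail bound follows the usual argument for tempered posteriors (see Bhattacharya et al., 2019).

Consider weights $w=w^\circ\mathbb 1_{\mathcal E}$, where $\mathcal E$ is an event, $w^\circ\ge0$, and $a(\theta)=E[w^\circ\mid X,\theta]\in(0,\infty)$. Given $(X,\theta)$, let $\tilde Q_\theta$ be the law of the simulation tilted by the density $w^\circ/a(\theta)$. Put
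$$
S(\theta)=\log\frac{a(\theta)}{a(\theta_0)},\qquad H(\theta)=\tilde Q_\theta\log\frac{w^\circ}{a(\theta)} .
$$

**Lemma 6.** *Let $\rho:\Theta\to[0,2]$ satisfy Assumption 2, let $N^{-1/(2\kappa)}\le\epsilon\le1$, and let $b,\tau>0$. Suppose that*

*(a) $Ee^{S(\theta)}\le2\exp\{-b\rho(\theta)^2/\epsilon^2\}$ for all $\theta$;*

*(b) $E|S(\theta)|\le2$, $\ EH(\theta)\le\tau\log N$ and $\tilde Q_\theta(\mathcal E^c)\le\tau$ whenever $\rho(\theta)\le\epsilon$.*

*Then $P\{\rho(\hat\theta)>C\epsilon\}\le16\tau$, provided $C$ and $N$ exceed constants depending only on $b,\tau,\kappa,\Gamma$.*

*Proof.* Let $B=\{\rho\le\epsilon\}$. Assumption 2 with $t=2/\epsilon$ gives $\Pi(B)\ge\Gamma^{-1}2^{-\kappa}N^{-1/2}$. Define
$$
V_i=\frac{w_i}{a(\theta_i)}\,\mathbb 1\Big\{\theta_i\in B,\ \ S(\theta_i)\ge-\frac2\tau,\ \ \frac{w_i^\circ}{a(\theta_i)}\le N^{1/4}\Big\}.
$$
Given $X$, these variables are i.i.d. with mean $\Pi(B)(1-\zeta)$. Here $\zeta$ is the prior average over $B$ of the $\tilde Q_\theta$-probability that $\mathcal E$ or one of the last two conditions fails.

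Since $x\log x\ge-1$, the positive part of $\log\{w^\circ/a(\theta)\}$ has $\tilde Q_\theta$-mean at most $H(\theta)+1$. Markov's inequality and (b) give
$$
E\zeta\le\tau+\tau+4(\tau+1/\log N)\le7\tau
$$
for large $N$. Hence $P(\zeta>1/2)\le14\tau$. When $\zeta\le1/2$, Chebyshev's inequality and $V_i\le N^{1/4}$ give
$$
P\Big(\sum_iV_i<\frac{N\Pi(B)}4\,\Big|\,X\Big)\le\frac{8N^{1/4}}{N\Pi(B)}\le\tau
$$
for large $N$. Thus $\sum_iw_i\ge a(\theta_0)e^{-2/\tau}N\Pi(B)/4$ with probability at least $1-15\tau$. For an integer $C$, it follows that
$$
\begin{aligned}
P\{\rho(\hat\theta)>C\epsilon\}&\le15\tau+\frac{4e^{2/\tau}}{\Pi(B)}\int_{\rho>C\epsilon}Ee^{S(\theta)}\,\Pi(d\theta)\\
&\le15\tau+8\Gamma e^{2/\tau}\sum_{j\ge C}(j+1)^\kappa e^{-bj^2}.
\end{aligned}
$$
The last term is at most $\tau$ for large $C$. $\blacksquare$

We verify (a) and (b) for Algorithm 1, with $\epsilon=\epsilon_*$ and $\tau=\eta/16$. Note that $\epsilon\ge n^{-1/2}\ge N^{-1/(2\kappa)}$.

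*Step 1: tuning.* For a small constant $c_2\le1/216$, put
$$
r=\lceil s\rceil,\quad J=\lceil\epsilon^{-1/s}\rceil,\quad k=(rJ)^d,\quad
L=\Big\lceil\frac{\nu^2\epsilon^2}{c_2k}\Big\rceil,\quad\beta=\frac{\nu^2}{kL}.
$$
Then $k\le(2r)^d\epsilon^{-d/s}$. By (13) and $\nu\ge m/6$, the argument of the ceiling defining $L$ is at least one when $c_2$ is small. Consequently,
$$
c_2/2\le\beta\epsilon^2\le c_2,\qquad\beta\le3c_2n_1\le3c_2\nu. \tag{14}
$$

*Step 2: binning.* Let $\bar f$ be the function obtained by averaging $f$ over each cell, and put $\bar\rho=\|\bar p_\theta-\bar p_0\|_2\le\rho$. We claim that
$$
\rho\le C_1(\bar\rho+\epsilon). \tag{15}
$$
Bounds of this type are standard in goodness-of-fit testing (Ingster, 1987; Arias-Castro et al., 2018), and we include the argument.

Group the cells into blocks of side $1/J$, each with $r^d$ cells. Let $T$ equal, on each block, a Taylor polynomial of degree $r-1$ of $f=p_\theta-p_0$. Then $\|f-T\|_2\lesssim J^{-s}\le\epsilon$.

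A univariate polynomial of degree below $r$ with mean zero on $r$ disjoint open intervals has $r$ zeros, so it vanishes. By tensorization, cell averaging on a block is injective on polynomials of degree below $r$ in each variable. Equivalence of norms and scaling give $\|T\|_2\lesssim\|\bar T\|_2\le\|\bar f\|_2+\|f-T\|_2$. This proves (15).

*Step 3: the tilted law.* Extend the fake sample to an infinite sequence, so that (1) is always defined, and let $\mathcal E=\{m'\le m\}$. The counts $M_j$ are independent Poisson variables with means $\mu_j=\nu P_\theta(I_j)$. By Assumption 1 and (14),
$$
\mu_j\le2\nu/k,\qquad\mu_j/L\le2\beta/\nu\le1/2 .
$$
For an integer $c\ge0$,
$$
e^{-\mu}\frac{\mu^M}{M!}\,\frac{(c)_M}{L^M}=e^{-\mu}\binom cM\Big(\frac\mu L\Big)^M .
$$
Summing over $M$ proves (2). The identity also shows that, under $\tilde Q_\theta$, the counts are independent with
$$
M_j\sim\mathrm{Binomial}(L+RA_j,\alpha_j),\qquad\alpha_j=\frac{\mu_j}{L+\mu_j}\le\frac13 .
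$$
Since $\sum_j\mu_j=\sum_jRA_j=\nu$, their sum $m'$ has mean and variance at most $4\nu/3$. As $m\ge2\nu$, Chebyshev's inequality gives $\tilde Q_\theta(\mathcal E^c)\le3/\nu\le\tau$ for large $n$.

*Step 4: the expected weight.* Let $\mu_j^0=\nu P_0(I_j)$ and $y_j=(\mu_j-\mu_j^0)/(L+\mu_j^0)$. Then
$$
|y_j|\le\frac12,\qquad\sum_j(L+\mu_j^0)y_j=0,\qquad\frac1L\sum_j(\mu_j-\mu_j^0)^2=\beta\bar\rho^2 .
$$
Let $g$ equal $R\log(1+y_j)$ on $I_j$. By (2),
$$
S(\theta)=\sum_j(L+\mu_j^0)\{\log(1+y_j)-y_j\}+\sum_{i=1}^{n_1}\{g(X_i)-P_0g\}.
$$
For $|y|\le1/2$ we have $-y^2\le\log(1+y)-y\le-y^2/3$. The first sum therefore lies between $-\beta\bar\rho^2$ and $-2\beta\bar\rho^2/9$. For the second sum, (14) gives
$$
|g|\le\frac{2\beta}{n_1}|\bar p_\theta-\bar p_0|\le1,\qquad n_1P_0g^2\le\frac{8\beta^2\bar\rho^2}{n_1}\le\frac{\beta\bar\rho^2}{9}.
$$
Since $P_0e^{g-P_0g}\le e^{P_0g^2}$, we obtain
$$
Ee^{S(\theta)}\le e^{-\beta\bar\rho^2/9},\qquad E|S(\theta)|\le\beta\bar\rho^2+\sqrt\beta\,\bar\rho/3 .
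$$
By (15), $\bar\rho^2\ge\rho^2/(2C_1^2)-\epsilon^2$. The first bound thus gives (a) with $b=c_2/(36C_1^2)$. The second gives $E|S(\theta)|\le2$ when $\rho\le\epsilon$.

*Step 5: the relative entropy.* Theorem 1 of Kontoyiannis et al. (2005) states that a sum of independent Bernoulli$(u_i)$ variables, with mean $\lambda=\sum_iu_i$, has KL divergence at most $\lambda^{-1}\sum_iu_i^3/(1-u_i)$ from the Poisson$(\lambda)$ law. It follows that
$$
\begin{aligned}
K\big(\mathrm{Bin}(c,\alpha),\mathrm{Poi}(\mu)\big)
&=K\big(\mathrm{Bin}(c,\alpha),\mathrm{Poi}(c\alpha)\big)+c\alpha\log\frac{c\alpha}{\mu}-c\alpha+\mu\\
&\le\frac{\alpha^2}{1-\alpha}+\frac{(c\alpha-\mu)^2}{\mu}.
\end{aligned}
$$
The quantity $H(\theta)$ is the sum of these divergences over cells, and $(L+RA_j)\alpha_j-\mu_j=\alpha_j(RA_j-\mu_j)$. Hence
$$
H(\theta)\le\frac1{L^2}\sum_j\mu_j\big\{\mu_j+(RA_j-\mu_j)^2\big\}.
$$
Now use $E(RA_j-\mu_j)^2\le R\mu_j^0+(\mu_j-\mu_j^0)^2$, $\mu_j\le2\nu/k$ and $n_1\nu\ge nm/18$. These give
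$$
EH(\theta)\le\frac{2\nu}{kL^2}\Big(\nu+R\nu+\frac{\nu^2\bar\rho^2}{k}\Big)
\le\frac{72k\beta^2}{nm}+\frac{2\beta^2\bar\rho^2}{\nu}.
$$
When $\rho\le\epsilon$, (13) and (14) bound the right side by $\{72(2r)^d+6\}c_2^2\log N$. This is at most $\tau\log N$ for small $c_2$. Condition (b) holds, and Lemma 6 completes the proof. $\blacksquare$

### A.5 Proof of Theorem 5

*Part (i).* Suppose first that $\epsilon_G=n^{-1/2}$. For fixed $\mu$ and $v$, the output $\hat\theta$ is a randomized estimator of a normal mean, and the claim is the classical lower bound for that problem.

Otherwise $n^{-1/2}<\epsilon_G\le\{d/(nm\log N)\}^{1/4}$. This implies $d>\log n$, so we may assume $d\ge3$. Put $\tau=\eta/32$ and $h=c_1\epsilon_G$, with $c_1\le1/2$ small. Take $\theta_0=0$, draw $\mu\sim\mathcal N(0,I_d/n)$, and independently draw $v$ uniformly from the unit sphere.

*Step 1: a stationary circle near the line.* We have $\mu=\bar X/2+\xi$, where $\xi\sim\mathcal N(0,I_d/(2n))$ is independent of $X$. Let $\sigma=|\xi|$ and $u=\xi/\sigma$. Let $v'$ be the normalized component of $v$ orthogonal to $u$. Then $(u,v')$ is a uniformly distributed orthonormal pair, independent of $(X,\sigma)$. Hence
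$$
\chi(\theta)=\bar X/2+\sigma\{u\cos(\theta/\sigma)+v'\sin(\theta/\sigma)\}
$$
is a stationary process in $\theta$, conditionally on $X$. By Taylor's theorem,
$$
\delta:=\sup_{|\theta|\le h}|\chi(\theta)-\mu-\theta v|\le\frac{h^2}{2\sigma}+h|v-v'| .
$$
Here $E\sigma^{-2}=2n/(d-2)\le6n/d$ and $E|v-v'|^2\le2E\langle u,v\rangle^2=2/d$. Using $\epsilon_G>n^{-1/2}$, we get
$$
E\delta\le3c_1\epsilon_G^2\sqrt{n/d}\le3c_1(m\log N)^{-1/2}.
$$
For small $c_1$, it follows that $m\delta^2\log N\le\tau^2$ with probability at least $1-\tau$.

Let $Q$ be the law of a row under (8). Let $Q'$ be the same law with the mean replaced by $\chi(\theta)$ for $|\theta|\le h$. The Gaussian moment generating function gives $Q\mathcal L^{\pm t}\le\exp(t^2m\delta^2)$ for $t\ge1$. So (4) holds with probability at least $1-\tau$.

*Step 2: restriction to a window.* Say that the procedure is *restricted to* an interval $I$ if all proposals outside $I$ are ranked last, in random order. Shrinking $I$ cannot worsen the rank of a proposal that remains inside. It therefore cannot decrease the probability of returning a point in a fixed subset of the smaller interval.

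Let $J=\lceil1/\tau\rceil$, and tile $[-h/2,h/2]$ by $J$ intervals $B_j=x_j+B_0$, where $B_0=[-h/(2J),h/(2J)]$. Let $f(B,I)$ be the probability that the procedure, restricted to $I$ and run with the simulator $\mathcal N(\chi(\theta),I_d)$, returns a point of $B$. By Step 1 and Lemma 3, the original procedure satisfies
$$
P(\hat\theta\in B_0)\le f(B_0,[-h,h])+31\tau .
$$
Stationarity and the flatness of the prior give
$$
f(B_0,[-h,h])=f(B_j,x_j+[-h,h])\le f(B_j,[-h/2,h/2]).
$$
The terms on the right sum to at most one, so $f(B_0,[-h,h])\le1/J\le\tau$. Thus $P(\hat\theta\in B_0)\le\eta$ on average over $(\mu,v)$, and hence for some $(\mu,v)$. This proves (i) with $c=c_1/(2J)$.

*Part (ii).* The claim is trivial if $\epsilon_G=1$. Otherwise, we apply Lemma 6 with $\rho=|\theta-\theta_0|$, $\kappa=1$, $\Gamma=2$, $\epsilon=\epsilon_G$, $\tau=\eta/16$ and no truncation.

Let $\lambda=c_2\epsilon^{-2}$ with $c_2\le1/2$. Put $\beta=\lambda m/(\lambda+m)\in[\lambda/2,\lambda]$ and $\mu_\theta=\mu+\theta v$. Note that $\beta\le c_2n$. Gaussian integration gives $a(\theta)\propto\exp(-\beta|\bar X-\mu_\theta|^2/2)$, so
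$$
S(\theta)\sim\mathcal N(-\beta\rho^2/2,\ \beta^2\rho^2/n).
$$
Hence $Ee^{S(\theta)}\le e^{-\beta\rho^2/4}$, which gives (a). Also $E|S(\theta)|\le2$ when $\rho\le\epsilon$.

Put $x=\beta/m\le1/2$. Under $\tilde Q_\theta$, the fake sample mean is normal with mean $\mu_\theta+x(\bar X-\mu_\theta)$ and covariance $(1-x)I_d/m$. Therefore
$$
H(\theta)=\frac{mx^2}{2}|\bar X-\mu_\theta|^2+\frac d2\{-x-\log(1-x)\}.
$$
We have $-x-\log(1-x)\le x^2$ and $E|\bar X-\mu_\theta|^2=d/n+\rho^2$. For $\rho\le\epsilon$, these give
$$
EH(\theta)\le\frac{\beta^2d}{nm}+\frac{\beta^2\rho^2}{m}\le2c_2^2\log N .
$$
Taking $2c_2^2\le\tau$ verifies (b), and Lemma 6 gives the result. $\blacksquare$
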